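# Bayes-Ball with Shortcuts

Claude

*Autonomous unpublished manuscript*

## (Exact Requisite Information in Almost Linear Time for Influence Diagrams with Small Policies)

## Abstract

The graph of an influence diagram shows which observations each decision needs before any numbers are assessed. Decision Bayes-Ball bounds these requisite sets in linear time, but it can report many observations that no policy uses. Existing methods for the exact sets search the graph once per decision and take quadratic time.

This paper presents an algorithm that finds the exact sets in time $n\cdot 2^{O(\sqrt{\log n\,\log(r+2)})}$, where $n$ is the size of the graph and $r$ is the size of the largest requisite set. This is almost linear whenever $r=n^{o(1)}$, and in particular whenever the policy tables have polynomial size. Under the $k$-cycle hypothesis, almost linear time is impossible once $r$ may be a fixed power of $n$. For unrestricted diagrams, measured by their number of nodes, the problem has the same exponent as Boolean matrix multiplication.

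## 1 Introduction

A decision maker who forgets nothing could base each choice on the entire past. Usually a small part of the past is enough, and that part can be read from the influence diagram. Finding it is the first step in solving the diagram, because a policy table grows exponentially with the number of observations it uses.

The Decision Bayes-Ball algorithm (Shachter 1998, Theorem 5) determines requisite sets in time linear in the size $n$ of the graph. It gains this speed by pooling the searches for all $m$ decisions. When there are several value nodes, pooling charges a decision with observations that concern only values it cannot affect. Nielsen and Jensen (1999) pointed this out, and they, Shachter (1999), and Nilsson and Lauritzen (2000) gave sharper methods that agree with one another. Van Merwijk et al. (2022) proved that the resulting criterion is complete for observations of chance nodes. The stated cost of these exact sets is $O(m\cdot\text{graph size})$, and I know of no better bound in the literature.

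This paper shows that the exact sets can be found at almost the speed of Decision Bayes-Ball, provided they are small. Let $N$ be the set of nodes and $r$ the largest number of requisite observations for one decision.

| Method | Sets | Time |
|---|---|---|
| Shachter (1998) | conservative | $O(n)$ |
| Shachter (1999); Nilsson and Lauritzen (2000) | exact | $O(m\cdot\text{graph size})$, up to $\lvert N\rvert^3$ |
| Theorem 3 | exact | $n\cdot 2^{O(\sqrt{\log n\,\log(r+2)})}$ |
| Theorem 4 | exact | $O(\lvert N\rvert^{2.38})$ |

The new algorithms are deterministic, allow deterministic nodes, and also find the requisite distributions. Theorem 5 shows, under a standard hypothesis, that the restriction to small sets cannot be removed, even to test a single observation for a single decision.

Several ingredients come from earlier work. Shachter (1999) noted that the value sets of different decisions are nested or disjoint, and the forest in Section 3.1 is closely related to the submodel tree of Lee et al. (2021). Treating irrelevance as reachability goes back to Geiger et al. (1990). The shortcuts are a form of path compression with labels (Tarjan 1979), and their analysis adapts the doubling argument for trees (Tarjan and van Leeuwen 1984) to a graph that has cycles and expiring arcs. The recursion over time in Theorem 4 follows the pattern of offline graph algorithms (Eppstein 1994; Sankowski and Mucha 2010).

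Section 2 fixes the notation and defines the sets to be computed. Section 3 presents the algorithm and its proofs, and Section 4 treats diagrams with large requisite sets.

## 2 Notation and Framework

### 2.1 Influence Diagrams

The nodes $N$ consist of chance nodes, decisions $d_1,\dots,d_m$ in time order, and value nodes $V$. The expected sum of the values is to be maximized. A subset $F$ of the non-decision nodes is deterministic. Let $G=(N,A)$ be the acyclic graph *without* informational arcs, and let $n=|N|+|A|$. In $G$, decisions have no parents and value nodes have no children. Every node counts as its own ancestor and descendant.

Information is specified by a time $t(x)$ for each node. For a chance node, $t(x)$ is the index of the first decision before which it is observed, so evidence already in hand has $t(x)=1$. Value nodes and nodes never observed have $t(x)=m+1$, and $t(d_i)=i$. Nothing is forgotten, so with
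$$K_i=\{x: t(x)\le i\},$$
the information available for $d_i$ is $K_i\setminus\{d_i\}$. As usual, a descendant $x\neq d_i$ of $d_i$ has $t(x)>i$.

Let $\ell(x)$ be the largest $i$ such that $d_i$ is an ancestor of $x$ in $G$, or $0$ if there is none. It is computable in linear time and never decreases along an arc. We have $\ell(d_i)=i$, and $\ell(x)<t(x)$ for every non-decision node.

### 2.2 Bayes-Ball

Write $x^{\uparrow}$ for a visit to $x$ from a child and $x^{\downarrow}$ for a visit from a parent. The *run* on $J\mid K$ is the smallest set of visits that contains $x^{\uparrow}$ for all $x\in J$ and is closed under these steps:

- **(B1)** At $x^{\uparrow}$ with $x\notin K$, mark $x$ on top and visit its parents. If $x\notin F$, also visit its children.
- **(B2)** At $x^{\downarrow}$ with $x\notin K$, visit its children.
- **(B3)** At $x^{\downarrow}$ with $x\in K$, mark $x$ on top and visit its parents.

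The visited nodes of $K$ are the observations requisite for $\Pr\{X_J\mid X_K\}$, and the nodes marked on top are those whose distributions are requisite (Shachter 1998, Theorem 3).

### 2.3 Target Sets

The target sets are those of the backward reduction of Shachter (1999, Algorithm 2). For $i=m,\dots,1$:

- $G_i$ is $G$ with arcs added from $R_j$ to $d_j$ for every $j>i$. These later decisions now act as chance nodes.
- $U_i$ is the set of value nodes descended from $d_i$ in $G_i$.
- The *full run* for $d_i$ is the run on $U_i\mid K_i$ in $G_i$.
- The *requisite observations* $R_i$ are the nodes of $K_i\setminus\{d_i\}$ that it visits.
- The *requisite probability nodes* $P_i$ are the non-decision nodes that it marks on top.

Informational arcs into $d_1,\dots,d_i$ are omitted because they join nodes of $K_i$ and the ball never uses them. An optimal policy for $d_i$ can be chosen as a function of $R_i$, and it can be computed from the later policies and the distributions and value functions in $P_i$.

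When $F=\emptyset$, the $R_i$ are the parent sets in the unique minimal reduction of Nilsson and Lauritzen (2000). A chance node available for $d_i$ then has positive value of information for $d_i$, in some model on the graph, if and only if it belongs to $R_i$ (van Merwijk et al. 2022, Theorem 7). Throughout, "exact" means equal to the sets just defined.

Let $r=\max_i|R_i|$. The *requisite information problem* is to list every $R_i$ and to give, for each node, the largest $i$ for which it belongs to $P_i$. These indices describe the nested sets $\bigcup_{j\ge i}P_j$ needed from each decision onward. Once the $R_i$ are known, one ordinary run in the reduced diagram finds any further information needed to *value* the optimal strategy.

For an example of what exactness gains, let each value $v_i$ have parents $d_i$ and $s_i$, where $t(s_i)=i$. Let each $s_i$ also have a child $h_i$ observed at the start. Then $R_i=\{s_i\}$ and $P_i=\{v_i\}$, so no probabilities are needed to find the optimal policies. Decision Bayes-Ball reports all of $h_2,\dots,h_m$ as requisite for $d_1$ and asks for $2(m-1)$ probability distributions.

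## 3 The Shortcut Algorithm

The algorithm is developed in two steps. The first avoids searching the later policies again. The second avoids searching the same chance nodes again.

### 3.1 A Simpler Version

Decision Bayes-Ball hands the requisite observations of each decision to the preceding decision. The exact sets are obtained by handing them instead to the latest decision that can influence them.

**Algorithm 1 (Short Runs)** *Initialize $J_i=\{v\in V:\ell(v)=i\}$. For $i=m,\dots,1$:*

1. *Perform the run on $J_i\mid K_i$ in $G$, called short run $i$. Let $Q_i$ be the visited nodes of $K_i\setminus\{d_i\}$.*
2. *Let $p(i)=\max\{\ell(x):x\in Q_i\}$, with $p(i)=0$ if $Q_i$ is empty.*
3. *If $p(i)\ge1$, add $Q_i$ to $J_{p(i)}$.*

Since $p(i)<i$, the map $p$ organizes the decisions into a forest. For $i,j\geq 1$, write $j\preceq i$ if $i$ occurs in the *chain* $j,p(j),p(p(j)),\dots$, and $j\prec i$ if also $j\ne i$. Theorem 1 will show that $Q_i=R_i$.

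This version can still take quadratic time when $r=1$. Suppose that an observed node $x$ starts an unobserved path $x\to c_1\to\dots\to c_m$, and that each value $v_i$ has parents $c_m$ and $d_i$. Every short run climbs the whole path, only to find $x$ again.

### 3.2 The Final Algorithm

The remedy is to remember where the ball went. Two things change as the stage $i$ falls. An observed node that stopped the ball may later let it through, so a shortcut must end at that node. A bounce at an observed node may also disappear, so a shortcut must expire when the bounces it relies on do.

Both effects are recorded in a *search graph* $H$, with four vertices $x^{\uparrow},x^{\downarrow},x^{\top},x^{\bot}$ for each node $x$. The vertices $x^{\uparrow}$ and $x^{\bot}$ are the *gates* of $x$. They are *closed* at stage $i$ if $t(x)\le i$ and *open* otherwise. All other vertices are always open. The arcs are:

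- $x^{\uparrow}\to x^{\top}$, and $x^{\uparrow}\to x^{\bot}$ if $x\notin F$;
- $x^{\downarrow}\to x^{\bot}$ and $x^{\downarrow}\to x^{\top}$;
- $x^{\top}\to y^{\uparrow}$ for each parent $y$ of $x$, and $x^{\bot}\to y^{\downarrow}$ for each child $y$.

Each arc has a *threshold* and is *usable* at stage $i$ if its threshold is at most $i$. The arc $x^{\downarrow}\to x^{\top}$ has threshold $t(x)$, and all others have threshold $0$. An *$i$-walk* is a directed walk whose arcs are usable at stage $i$ and whose vertices, except possibly the last, are open at stage $i$.

The graph $H$ has size $O(n)$, and its $i$-walks from $\{x^{\uparrow}:x\in J_i\}$ reproduce steps (B1)–(B3). In particular, short run $i$ visits a node of $K_i$ exactly when one of its gates is reached. It marks $x$ on top exactly when $x^{\top}$ is reached.

**Algorithm 2 (Bayes-Ball with Shortcuts)** *Initialize the $J_i$ as before, and let the current graph be $H$. For $i=m,\dots,1$:*

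1. *Search the current graph along $i$-walks from $\{x^{\uparrow}:x\in J_i\}$. Let $X_i$ be the open vertices reached and $Z_i$ the closed ones.*
2. *Output as $R_i$ the nodes other than $d_i$ with a gate in $Z_i$. Compute $p(i)$ from this set and, if $p(i)\ge1$, add the set to $J_{p(i)}$.*
3. *Record the index $i$ for each node $x$ such that $x^{\top}$ has been reached for the first time.*
4. *For $u\in X_i$ and $z\in Z_i$ joined by an $i$-walk, let $\beta(u,z)$ be the minimum, over such walks, of the largest threshold on the walk. Replace all arcs out of every $u\in X_i$ by the arcs $u\to z$ with thresholds $\beta(u,z)$.*

In the example above, stage $m$ leaves $c_m^{\uparrow}$ with a single arc, to $x^{\uparrow}$. Each remaining stage then takes constant time. In general, the gates at the end of a shortcut open later on and acquire shortcuts of their own, and the analysis must bound the cost of following them.

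### 3.3 Proofs

**Lemma 1 (Chains)**

*(a) Short run $j$ visits no decision $d_k$ with $k>j$.*

*(b) If $d_k$ is an ancestor in $G$ of a node of $Q_j$, then $j\prec k$. If it is an ancestor of a node of $J_j$, then $j\preceq k$.*

**Proof:** Every node of $J_j\cup K_j$ has $\ell\le j$, and a node visited from a child is an ancestor of such a node. Decisions have no parents in $G$, so they are visited only from children. This proves (a).

For (b), use induction on increasing $j$. If $d_k$ is an ancestor of $y\in Q_j$, then $k\le p(j)<j$ and $y\in J_{p(j)}$. Hence $p(j)\preceq k$ and $j\prec k$.

If $d_k$ is an ancestor of a node of $J_j$, then $k\le j$, and we may assume $k<j$. The ball climbs the directed path toward $d_k$ until it first meets a node $y\in K_j$. This node descends from $d_k$, so it is not $d_j$. Thus $y\in Q_j$ and the first statement applies. □

**Theorem 1 (Short Runs Suffice)** *For every $i$, $R_i=Q_i$, and $P_i$ is the set of nodes marked on top in the short runs $j\preceq i$.*

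**Proof:** Assume that $R_j=Q_j$ for all $j>i$.

*Descendants.* In $G_i$, a decision $d_k$ descends from $d_i$ exactly when $k\preceq i$, and a value $v$ does so exactly when $\ell(v)\preceq i$. For sufficiency, note that $d_{p(k)}$ is an ancestor of a node of $R_k$, and $d_{\ell(v)}$ is an ancestor of $v$. For necessity, cut a directed path from $d_i$ at its decisions and apply Lemma 1(b) to each piece, using $v\in J_{\ell(v)}$ for a final piece that ends at $v$.

*The full run contains the short runs.* Let $k\prec i$. Then $R_k=Q_k$ is nonempty, so $U_k$ is nonempty. Hence $G_i$ has a directed path from $d_k$ to $U_i$, and this path avoids $K_i$. The full run climbs it to $d_k$ and then visits every node of $R_k$ from a child. It therefore contains the starting visits of every short run $j\preceq i$.

A step of short run $j$ at a node $x$ is also a step of the full run unless $x\in K_j\setminus K_i$. In that case $j\prec i$, the step is (B3), and $x\in Q_j$. The full run then contains $x^{\uparrow}$, and (B1) marks $x$ on top and visits the same parents. So every visit and top mark of these short runs occurs in the full run. In particular, $Q_i\subseteq R_i$. Short runs mark no decisions on top, by Lemma 1(a), so their marks belong to $P_i$.

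*The full run finds nothing else.* Call $y^{\downarrow}$ *idle* if $y$ descends in $G_i$ from some $d_k$ with $k>i$. Such a node is outside $K_i$, so idle visits mark nothing on top and lead only to idle visits. Let $W$ consist of the idle visits and the visits of all short runs $j\preceq i$. It contains the starting visits of the full run. We show that it is closed under the steps of that run.

Take a visit to $x$ in short run $j\preceq i$. Observe first that, along the chain from $j$ to $i$, the node $x$ is handed from each index $k\neq i$ to $J_{p(k)}$ for as long as $x\in K_k\setminus\{d_k\}$. There are four cases.

1. *$x\in K_i$.* Then $x$ is handed all the way to $i$, so $x\in Q_i\cup\{d_i\}$. The full run takes the same step at $x$ as short run $j$.

2. *$x\notin K_j$.* By Lemma 1(a), $x$ is not a decision. The full run takes the same step as short run $j$, apart from idle visits along informational arcs.

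3. *$x\in K_j\setminus K_i$ is not a decision.* Let $k$ be the first index on the chain with $x\notin K_k$. Short run $k$ contains $x^{\uparrow}$. Suppose the given visit is $x^{\downarrow}$. It arose along a directed path into $x$ that starts outside $F$ and, before $x$, avoids $K_j$. In short run $k$ the ball climbs this path from $x$, bounces at its start, and returns as $x^{\downarrow}$. In either event the given visit occurs in short run $k$, where case 2 applies.

4. *$x=d_k$ with $i<k\le j$.* The visit is $d_k^{\uparrow}$. Either $k=j$ or $d_k\in Q_j$, so $j\preceq k$ by Lemma 1(b), and hence $k\prec i$. The full run sends the ball up to $R_k\subseteq J_{p(k)}$, where $p(k)\preceq i$. Its other visits from $d_k$ are idle.

Thus the full run lies in $W$. Case 1 gives $R_i\subseteq Q_i$. Cases 1–3 show that each top mark on a non-decision node is also made in a short run $j\preceq i$. □

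**Theorem 2 (Correctness)** *Algorithm 2 solves the requisite information problem.*

**Proof:** We first show that, for $k\le i$ and $w\notin X_i$, step 4 of stage $i$ does not change which vertices have a $k$-walk to $w$.

A new arc usable at stage $k$ expands into an old walk with thresholds at most $k$. All vertices of that walk but the last are open at stage $i$, and hence at stage $k$. So a new $k$-walk gives an old one.

Conversely, take an old $k$-walk to $w$. Whenever it is at some $u\in X_i$, follow it to the first vertex $z\notin X_i$. Its arcs are usable at stage $i$, so the search reached $z$, and $z\in Z_i$. This stretch is an $i$-walk with thresholds at most $k$. It can therefore be replaced by the new arc $u\to z$. Arcs out of vertices outside $X_i$ are unchanged, so we obtain a new $k$-walk.

It follows that a vertex belonging to no $X_j$ with $j>i$ is reached at stage $i$ exactly when an $i$-walk from the sources reaches it in $H$. This applies to every vertex closed at stage $i$. By induction, Algorithm 2 has the same sets $J_i$ as Algorithm 1 and outputs $Q_i=R_i$.

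It also applies to $x^{\top}$ until that vertex is first reached. The index recorded for $x$ is therefore the largest $j$ whose short run marks $x$ on top. By Theorem 1, this is the largest $j$ with $x\in P_j$. □

**Theorem 3 (Complexity)** *For every integer $h\ge1$, Algorithm 2 runs in time*
$$O\big(n\,m^{1/h}\,(2r+2)^{h+1}\log^2 n\big),$$
*with a constant independent of $h$. In particular, it runs in time $n\cdot2^{O(\sqrt{\log n\,\log(r+2)})}$.*

The algorithm does not need to know $r$ or $h$.

**Proof:** Let $\rho=2r+2$. Then $|Z_i|\le\rho$, so a vertex has at most $\rho$ outgoing arcs once it has belonged to some $X_i$.

*Cost of a stage.* Let $a_i$ be the number of insertions into $J_i$ plus the number of arcs out of $X_i$ when stage $i$ begins. Steps 1–3 take $O(1+a_i)$ time. For step 4, sort the usable arcs out of $X_i$ by threshold. For each $z\in Z_i$, insert them in this order while extending a backward search from $z$. A vertex $u$ joins the search at threshold $\beta(u,z)$. The stage thus costs $O(1+a_i(\rho+\log n))$, and it remains to bound $\sum_i a_i$. The insertions contribute at most $|V|+mr=O(n\rho)$.

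*Encounters.* An *encounter* is a pair $(u,i)$ with $u\in X_i$. If $u$ was first encountered at stage $f(u)$, the *age* of the encounter is $g=f(u)-i+1$, which lies between $1$ and $m$. Put $B=(2m)^{1/h}$. Consider a repeat encounter $(u,i)$ whose predecessor was at stage $c>i$. Call it *late* if $c-i>g/B$ and *early* otherwise.

First encounters scan only arcs of $H$, each once, and contribute $O(n)$.

At a late encounter, the previous age was $g-(c-i)<g(1-1/B)$. The age has therefore grown by a factor greater than $e^{1/B}$. Each vertex has at most $B\ln m$ late encounters, and together they contribute $O(n\rho B\log 2m)$.

At an early encounter, $1\le c-i\le g/B$, so $g\ge B$. Every arc out of $u$ leads to a vertex $w\in Z_c$, which was closed at all stages from $m$ down to $c$. If $w\in X_i$, then $f(w)\le c-1$, and the age of $(w,i)$ is at most $c-i\le g/B$. A directed path of $k$ early encounters in one stage thus begins at an age of at least $B^k$. Since $B^h>m$, we have $k\le h-1$.

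Now consider the search forest of a stage. Each maximal subtree of early encounters has at most $h-1$ levels and branching at most $\rho$. It therefore has at most $2\rho^{h-2}$ vertices, and there are no such subtrees if $h=1$. Its root is either a source or the head of an arc scanned at a first or late encounter. Over all stages there are $O(n\rho B\log 2m)$ such roots. Each early encounter scans at most $\rho$ arcs, so
$$\sum_i a_i=O(n\rho^{h}B\log 2m).$$
Multiplying by $\rho+\log n$ gives the first bound.

For the second, take $h=\lceil\sqrt{\log n/\log\rho}\,\rceil$, with logarithms to base 2. The time is then
$$O\big(n\,\rho^2\,4^{\sqrt{\log n\,\log\rho}}\log^2 n\big).$$
Since $2\le\rho\le 2n+2$, the factors $\rho^2$ and $\log^2n$ are absorbed into the exponential. □

If every variable has at least two states, a table for the policy of $d_i$ has at least $2^{|R_i|}$ entries. Algorithm 2 therefore runs in time $n^{1+o(1)}$ on any family of diagrams whose policy tables have polynomial size, or even size $2^{n^{o(1)}}$.

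## 4 Large Requisite Sets

This section drops the restriction on $r$. For dense graphs the cubic cost of the backward reduction can be improved. For sparse graphs, under a standard hypothesis, the quadratic exponent cannot.

### 4.1 Dense Diagrams

**Theorem 4 (Matrix Multiplication)** *Let $\gamma>2$. The requisite information problem can be solved in time $O(|N|^\gamma)$ if and only if two $k\times k$ Boolean matrices can be multiplied in time $O(k^\gamma)$.*

One may take $\gamma=2.38$ (Coppersmith and Winograd 1990), and any faster multiplication algorithm carries over.

**Proof:** For necessity, take nodes $x_1,\dots,x_k$ observed at the start, nodes $y_1,\dots,y_k$ never observed, and decisions $d_c$ with value children $v_c$ for $c=1,\dots,k$. Let the two matrices specify the arcs $x_a\to y_b$ and $y_b\to v_c$. Then $x_a\in R_c$ exactly when entry $(a,c)$ of the product is one.

For sufficiency we simulate Algorithm 1, using the fact that a transitive closure on $k$ vertices takes $O(k^\gamma)$ time (Fischer and Meyer 1971).

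*The process.* In $H$, subdivide each arc $x^{\downarrow}\to x^{\top}$ by a new vertex, open while $x$ is observed and closed otherwise. Thresholds are then unnecessary. Give each decision $d_i$ a further vertex $s_i$, always open, with arcs to $v^{\uparrow}$ for the values with $\ell(v)=i$.

List the nodes by decreasing $t$, with $d_i$ first among those with $t=i$. Begin with all nodes observed and go through the list, making each node unobserved in turn. Just before doing so for $d_i$, find the set $Y_i$ of vertices reachable from $s_i$ through open vertices. This is short run $i$, and it gives $R_i$ and the top marks. If $p(i)\geq1$, add the arcs $s_{p(i)}\to x^{\uparrow}$ for $x\in R_i$.

For an interval $I$ of the list, let $T(I)$ be the at most $6|I|$ vertices of its nodes. Other vertices keep their status while $I$ is processed. Let $M(I)$ be the Boolean matrix on $T(I)$ that records, at the start of $I$, the walks whose inner vertices are open and outside $T(I)$. We compute from $M(I)$ the sets $Y_i\cap T(I)$ for all $d_i\in I$. Two facts are needed.

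(i) If an arc $s_k\to x^{\uparrow}$ is added during $I$ and $x\notin I$, then $x^{\uparrow}$ is closed throughout $I$. Also, $s_k$ has no incoming arcs. So an added arc affects walks between vertices of $T(I)$ only if $d_k,x\in I$, and then it sets a single entry of the matrix.

(ii) For $d_j\in I$, the set $Y_j\cap T(I)$ determines which such arcs $d_j$ adds. Indeed, let $k$ be the maximum of $\ell$ on $R_j\cap I$, or $0$ if this set is empty. If $d_{p(j)}\in I$, a node $x\in R_j$ with $\ell(x)=p(j)$ either is $d_{p(j)}$ or satisfies $p(j)<t(x)\le j$. Hence it lies in $I$, and $k=p(j)$. Conversely, if $k\geq1$ and $d_k\in I$, then $k\le p(j)<j$ places $d_{p(j)}$ in $I$.

*The recursion.* An interval with one node takes constant time. Otherwise, treat its two halves in order. At the start of a half $I'$, we hold $M(I)$ updated with the arcs added so far. One transitive closure gives the matrix $M'$ on $T(I)$ of walks whose inner vertices are open and outside $T(I')$. Its restriction to $T(I')$ is $M(I')$, so a recursive call yields $Y_i\cap T(I')$ for each $d_i\in I'$.

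Let $w\in T(I)\setminus T(I')$, and consider the last vertex in $T(I')$ on a walk from $s_i$ to $w$. By (i) applied to $I'$, we have $w\in Y_i$ exactly when one of the following holds:

- $M'(u,w)=1$ for some $u\in Y_i\cap T(I')$ that is open when $Y_i$ is found;
- the arc $s_i\to w$ was added during $I'$.

One Boolean product tests the first condition for all $i$ and $w$. For the second, go through the decisions of $I'$ in order. When $d_j$ is reached, $Y_j\cap T(I)$ is complete, and (ii) gives the arcs that it adds in $O(|I|)$ time. Record these arcs in the matrix and continue.

The cost satisfies $C(k)=C(\lceil k/2\rceil)+C(\lfloor k/2\rfloor)+O(k^\gamma)$, so $C(k)=O(k^\gamma)$. For the whole list, $M(I)$ is the adjacency matrix and the result consists of the entire sets $Y_i$. Theorem 1 completes the proof. □

### 4.2 Sparse Diagrams

The *$k$-cycle hypothesis* (Ancona et al. 2019) states that for each $\varepsilon>0$ there is a $k$ such that no algorithm detects a directed cycle of length $k$, in graphs with $M$ arcs, in time $O(M^{2-\varepsilon})$.

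**Theorem 5 (Lower Bound)** *Let $0<\varepsilon<\delta\le1$. Under the $k$-cycle hypothesis, no algorithm decides in time $O(n^{1+\delta-\varepsilon})$ whether a given chance node belongs to $R_1$. This holds even for diagrams with $F=\emptyset$ and $m,r\le n^\delta$.*

**Proof:** Let $\Gamma$ be an acyclic graph with pairs of vertices $(a_j,b_j)$, $j=2,\dots,m$, where no $a_j$ has a parent. We build a diagram that tests whether some $a_j$ is an ancestor of its own $b_j$.

The vertices of $\Gamma$ become chance nodes that are never observed. Add decisions $d_1,\dots,d_m$ and a chance node $x$ with $t(x)=1$. For each $j\ge2$, add a value $v_j$ with parents $b_j,d_j,x$, and chance nodes $y_j,z_j,w_j$ with
$$a_j\to y_j\leftarrow z_j\to w_j\leftarrow d_1,\qquad t(y_j)=t(w_j)=j,\quad t(z_j)=j+1.$$

Consider short run $j\ge2$, assuming $J_j=\{v_j\}$. The ball visits $x$ and $d_j$, climbs to the ancestors of $b_j$, and descends from them. It can enter $\{y_k,z_k,w_k\}$ only from $a_k$, and it reaches $a_k$ exactly when $a_k$ is an ancestor of $b_j$. What happens next depends on $k$:

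- If $k>j$, the ball stops at the unobserved node $y_k$.
- If $k<j$, it bounces at $y_k$ and stops at the observed node $z_k$.
- If $k=j$, it bounces at $y_j$, at the unobserved node $z_j$, and at $w_j$, and arrives at $d_1$.

The nodes $x,y_k,z_k$ have $\ell=0$, while $w_j$ and $d_1$ have $\ell=1$. Hence $p(j)=1$ if $a_j$ is an ancestor of $b_j$, and $p(j)=0$ otherwise. By downward induction, this justifies the assumption $J_j=\{v_j\}$.

If some pair is connected, then $x\in J_1$ and so $x\in R_1$. Otherwise $J_1$ and $R_1$ are empty. The diagram has size $O(|\Gamma|+m)$, and $r\le2m$.

It remains to apply the standard reduction from cycles to reachability. Fix $k$ and take a directed graph with $M$ arcs and no isolated vertices. Color-coding (Alon et al. 1995) supplies $O(\log M)$ colorings by $\mathbb Z_k$ such that any $k$-cycle is colored consecutively in one of them. For each coloring, keep only the arcs from a color $c$ to the color $c+1$. Split each vertex of color $0$ into a source $a$ carrying its outgoing arcs and a sink $b$ carrying its incoming arcs. The result is acyclic, and $a$ reaches its own $b$ exactly when a consecutively colored $k$-cycle passes through that vertex.

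Divide the $O(M)$ pairs into $O(M^{1-\delta})$ batches of at most $\lceil M^\delta\rceil$ pairs. Build the diagram for each batch, adding isolated nodes so that $n=\Theta(M)$ and $2m\le n^\delta$. The supposed algorithm would detect $k$-cycles in time $O(M^{2-\varepsilon}\log M)$ for every fixed $k$, contrary to the hypothesis. □

## 5 Conclusions

The exact requisite sets of an influence diagram do not require a separate search of the graph for each decision. They can be found in almost linear time whenever $r=n^{o(1)}$. Under the $k$-cycle hypothesis this range is the right one: allowing $r$ to reach $n^\delta$, for any fixed $\delta>0$, forces time $n^{1+\delta-o(1)}$. Under the same hypothesis, no refinement of Decision Bayes-Ball can be both exact and linear on all diagrams. For dense diagrams, the exponent falls from three to that of Boolean matrix multiplication.

Theorem 3 does not give strictly linear time, and it is open whether $n\cdot(r\log n)^{O(1)}$ can be achieved. The results also assume that values are added and that nothing is forgotten. The shortcuts depend on the observed sets being nested, so an extension to diagrams with limited memory would need another idea.

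## References

Alon, N., R. Yuster, and U. Zwick. "Color-Coding." **Journal of the ACM** 42 (1995): 844-856.

Ancona, B., M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. "Algorithms and Hardness for Diameter in Dynamic Graphs." In **ICALP**, 2019. arXiv:1811.12527.

Coppersmith, D. and S. Winograd. "Matrix Multiplication via Arithmetic Progressions." **Journal of Symbolic Computation** 9 (1990): 251-280.

Eppstein, D. "Offline Algorithms for Dynamic Minimum Spanning Tree Problems." **Journal of Algorithms** 17 (1994): 237-250.

Fischer, M. J. and A. R. Meyer. "Boolean Matrix Multiplication and Transitive Closure." In **Twelfth Symposium on Switching and Automata Theory**, 129-131, 1971.

Geiger, D., T. Verma, and J. Pearl. "Identifying Independence in Bayesian Networks." **Networks** 20 (1990): 507-534.

Lee, J., R. Marinescu, and R. Dechter. "Submodel Decomposition Bounds for Influence Diagrams." In **AAAI**, 2021.

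Nielsen, T. D. and F. V. Jensen. "Welldefined Decision Scenarios." In **Uncertainty in Artificial Intelligence**, 502-511, 1999. arXiv:1301.6729.

Nilsson, D. and S. L. Lauritzen. "Evaluating Influence Diagrams using LIMIDs." In **Uncertainty in Artificial Intelligence**, 2000. arXiv:1301.3881.

Sankowski, P. and M. Mucha. "Fast Dynamic Transitive Closure with Lookahead." **Algorithmica** 56 (2010): 180-197.

Shachter, R. D. "Bayes-Ball: The Rational Pastime (for Determining Irrelevance and Requisite Information in Belief Networks and Influence Diagrams)." In **Uncertainty in Artificial Intelligence**, 480-487, 1998. arXiv:1301.7412.

Shachter, R. D. "Efficient Value of Information Computation." In **Uncertainty in Artificial Intelligence**, 1999. arXiv:1301.6739.

Tarjan, R. E. "Applications of Path Compression on Balanced Trees." **Journal of the ACM** 26 (1979): 690-715.

Tarjan, R. E. and J. van Leeuwen. "Worst-Case Analysis of Set Union Algorithms." **Journal of the ACM** 31 (1984): 245-281.

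van Merwijk, C., R. Carey, and T. Everitt. "A Complete Criterion for Value of Information in Soluble Influence Diagrams." In **AAAI**, 2022. arXiv:2202.11629.
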